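# A Hidden Continuum Has a Horizon: Search Cost and Length Generalization for In-Context Estimation with Unobserved Latents

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Bayesian account of in-context learning, the task behind an example is never displayed. We determine what such examples are worth when tasks form a continuum. Tasks lie on an unknown $p$-dimensional $C^\beta$ manifold in a $k$-parameter exponential family. The learner sees $n$ examples, each consisting of $\ell$ observations from a fresh hidden task, and then a query of $m$ observations. For an explicit *horizon* $m_*(n,\ell)$, the minimax log-loss regret on the query is

$$\frac p2\log m+\frac{k-p}{2}\log\Big(1+\frac m{m_*}\Big)+O(\log\log m).$$

Up to polylogarithmic factors, its exponential is the number of query-independent keys needed to reach the posterior bulk. At the same horizon the minimax estimation risk jumps from $p/m$ to $k/m$, with exact constants. Before the horizon the examples are as good as knowing the manifold, and after it they give no first-order improvement over the query's sample mean. For tokens from a finite alphabet, $m_*$ is about $\ell^\beta$ for a large polynomial corpus and $\ell^{2\beta}$ for an infinite one. The main tool is a *cloaking theorem*: a small fixed part of a smooth manifold can hide displacements of the rest, in all normal directions at once, from every moment up to a given degree.

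## 1 Introduction

A query of $m$ observations locates its task to within $m^{-1/2}$. If tasks fill a known $p$-dimensional manifold, a dictionary fixed before the query therefore needs about $m^{p/2}$ keys. This is the search cost identified in [1], and its logarithm is the leading term of the Clarke–Barron regret [6]. The same paper learns the manifold from the prompt, provided each example is labelled with its latent. In the motivating model of Xie et al. [21] there are no such labels. We determine the search cost without them.

**Why examples are blocks.** One token from each of many hidden tasks reveals only the mean of the task law. We therefore let each example contain $\ell$ observations. The $n$ examples can be read as a prompt of demonstrations or as a pretraining corpus of context length $\ell$. In the second reading, $m>\ell$ is the regime of length generalization.

**The horizon.** We show that the number of keys needed is, up to polylogarithmic factors,

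$$N_*=m^{p/2}\,(1+m/m_*)^{(k-p)/2}.$$

The effective dimension is $p$ up to the horizon and $k$ beyond it, with no intermediate phase.

| Number of examples | Horizon $m_*$ (up to logs) | Limiting resource |
|---|---|---|
| $n\le \ell^{p/(2\beta)}$ | $n^{2\beta/p}$ | distinct tasks |
| $\ell^{p/(2\beta)}\le n\le \ell^{\beta-1+p/2}$ | $(n\ell)^{2\beta/(2\beta+p)}$ | total observations |
| $\ell^{\beta-1+p/2}\le n\le e^\ell$ | $(\ell\log n)^\beta$ | example length |
| $e^\ell\le n\le\infty$, tokens | $\ell^{2\beta}$ | identifiability |
| $n\ge e^\ell$, Gaussian | $(\log n)^{2\beta}$ | deconvolution |

Table 1: The horizon as a function of the number and length of the examples.

**Why every normal direction is lost.** A bound on how far the unknown manifold can move does not give this law. Two indistinguishable manifolds cost only one bit of regret, and all translates of a fixed corrugation sweep out at most $2p$ dimensions. Counting parameters even suggests that the law should fail. An infinite token corpus supplies about $\ell^k$ exact moment equations, while the manifold has only about $\ell^p$ degrees of freedom at amplitude $\ell^{-\beta}$.

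The count misses the fine structure that a $C^\beta$ manifold can carry. We place narrow posts of many heights on a small part of the manifold. Any polynomial of degree $\ell$ is controlled, throughout a full tube around most of the remainder, by its values on the posts. By duality, a small change of moments produced inside the tube can then be cancelled exactly on the posts.

**Scope.** The results are minimax, with $p,k,\beta$ fixed. The lower bounds apply to every learner and hold even when the latent prior is known to be uniform. The upper bounds use an explicit estimator.

**Contributions.**

(i) *Cloaking.* We construct $C^\beta$ task laws with identical moments up to degree $d$ that together fill a $k$-dimensional tube of radius $d^{-\beta}/\mathrm{polylog}(d)$ (Theorem 3.1).

(ii) *Interpolation without labels.* A local polynomial fit built from unbiased moment estimates reaches the matching resolution (Proposition 4.1).

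(iii) *Matching bounds.* We determine the key count, the regret and the learning curve throughout Table 1 (Theorems 5.1–5.3).

**Related work.** Block queries and the search-cost viewpoint come from [1]. Baxter [3] gave an information-theoretic analysis of learning a parametric prior from many tasks. For hidden coin biases, Tian et al. [17] and Vinayak et al. [19] found the Wasserstein resolutions $1/\ell$ and $1/\sqrt{\ell\log n}$. Wu and Yang [20] treat Gaussian mixtures by moments. These resolutions reappear here as bandwidths.

Closest to our problem is manifold estimation under additive noise. Genovese et al. [10] proved logarithmic Hausdorff bounds, using a pair of cosine graphs for the lower bound and powers of the sinc kernel for the upper bound. We borrow both ideas. Later work treats unknown noise [5], large noise [9] and small noise [14, 15]. That literature bounds the distance between plausible manifolds, whereas regret and key counts depend on the volume they fill. Our estimator combines local polynomial manifold fitting [2] with the unbiased normal equations of Delaigle et al. [7], using U-statistics [12] when the noise is not additive.

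Theorem 3.1 has qualitative ancestors in potential theory. Smooth curves can be non-pluripolar [8], and very thin real sets can have regular Green functions [18]. We know of no earlier quantitative cloaking statement, or of an earlier regret law for this hidden-manifold model.

## 2 Setup

Let $P_\mu$ be a regular minimal exponential family with density $\exp\{\eta^\top T-A(\eta)\}$ relative to a base measure, where $T\in\mathbb R^k$. We index it by its mean $\mu=\nabla A(\eta)$ and write $\Sigma(\mu)$ for the covariance of $T$. Fix a compact convex set $\mathcal K$ with nonempty interior inside the open mean domain. After rescaling $T$, assume $\operatorname{diam}\mathcal K\le1/2$.

Fix $1\le p<k$ and $\beta>1$, and put $r=k-p$ and $s=\lceil\beta\rceil-1$. The $C^\beta$ norm controls $s$ derivatives and the $(\beta-s)$-Hölder constant of the last. The latent space is the torus $\mathbb T^p=\mathbb R^p/\mathbb Z^p$. A *context* $\theta\in\Theta$ consists of a map $\mu_\theta:\mathbb T^p\to\mathcal K$ and a prior density $\bar p$ with

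$$\|\mu_\theta\|_{C^\beta}\le L,\qquad |\mu_\theta(x)-\mu_\theta(x')|\ge \operatorname{dist}(x,x')/L,\qquad 1/L\le\bar p\le L.$$

Here $L$ is any sufficiently large constant. Write $\mathcal M$ for the image of $\mu_\theta$ and $\pi$ for the induced task law on $\mathcal M$.

An *example* draws a hidden $\mu\sim\pi$ and displays $\ell$ i.i.d. observations from $P_\mu$. The *prompt* consists of $n\ge3$ independent examples. The *query* independently draws $\mu_0\sim\pi$ and displays $m\ge16$ observations, with average statistic $\bar T_m$.

Constants $c,C$ depend only on the family, $\mathcal K,p,\beta,L$. For $0<\delta\le1/2$ we write $\Lambda=\delta^{-1}\log m$.

### 2.1 Running systems

All results hold in each of the following systems.

**(S1) Tokens.** The family is categorical on $k+1$ symbols, and $b=\min\{\ell,\log n\}$. We allow $n=\infty$, meaning that the law of an example is known exactly.

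**(S2) Gaussian location.** The covariance is fixed, $n$ is finite, and $b=\log n$.

**(S3) General family.** The family is arbitrary, $\log n\le\ell$, and $b=\log n$.

In each case define

$$D=\min\big\{n^{1/p},\ (n\ell)^{1/(2\beta+p)},\ b+\sqrt{b\ell}\big\},\qquad m_*=D^{2\beta},\qquad N_*=m^{p/2}(1+m/m_*)^{r/2}. \tag{1}$$

### 2.2 Three costs

A *key rule* maps the prompt to a finite dictionary in $\mathcal K$. It *hits* if some key lies within $m^{-1/2}$ of $\mu_0$. The posterior concentrates within $O_P(m^{-1/2})$ of $\mu_0$, so a key at this scale is necessary for any reweighting of the keys to resolve it. Changing the radius by a constant factor changes key counts by a constant factor.

The minimax *regret* and *risk* are

$$\mathrm{Reg}=\inf_{Q}\sup_{\theta\in\Theta}\mathbb E\,\mathrm{KL}\big(P_{\mu_0}^{\otimes m}\,\big\|\,Q(\cdot\mid\text{prompt})\big),\qquad 
\mathrm{Risk}=\inf_{\hat\mu}\sup_{\theta\in\Theta}\mathbb E\,\big|\Sigma(\mu_0)^{-1/2}(\hat\mu-\mu_0)\big|^2,$$

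where $\hat\mu$ sees both prompt and query. The regret is the cumulative excess log-loss of next-token prediction along the query.

## 3 Hidden Latents: the Lower Bound

Let $\mathcal P_d$ be the space of real functions on $\mathbb T\times\mathbb R^r$ that are trigonometric polynomials of degree at most $d$ in $x$ and polynomials of degree at most $d$ in each $v_j$.

**Theorem 3.1 (Cloaking).** *Let $d\ge3$, $0<\delta\le1/2$ and $\Lambda_d=\delta^{-1}\log d$. There are an amplitude $\varepsilon\in[\Lambda_d^{-C}d^{-\beta},1]$, integers $J_1,\dots,J_r$, and a set $G\subset\mathbb T$ of measure at least $1-\delta$ with the following property. For $\varphi\in\mathbb T^r$ there are curves $F_\varphi:\mathbb T\to\mathbb R^r$ and probability densities $\sigma_\varphi$, continuous in $\varphi$, such that:*

*(i) $\|F_\varphi\|_{C^\beta}\le1$ and $\|\sigma_\varphi-1\|_{C^{s+1}}\le\delta$;*

*(ii) $F_\varphi(x)=\varepsilon\,\big(\cos2\pi(J_jx+\varphi_j)\big)_{j\le r}$ for $x\in G$;*

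*(iii) for every $P\in\mathcal P_d$, the integral $\int P(x,F_\varphi(x))\,\sigma_\varphi(x)\,dx$ does not depend on $\varphi$.*

*Proof sketch.* Smoothness allows posts of height about $t$ at spacing about $t^{1/\beta}$. A polynomial bounded on them is at most $\exp(d\,t^{1/\beta}\,\mathrm{polylog})$ along most of the circle at that height. Because $1/\beta<1$, a maximum principle extends this bound from polylogarithmically many heights to all heights. This controls the tube of radius $d^{-\beta}$. Waves inside the tube have moments that are almost independent of their phases, and a tiny change of density on the posts removes the remainder. The full proof is in Appendices A and B. □

To turn these curves into contexts, fix a smooth embedding

$$\Phi:\mathbb T^p\times[-1,1]^r\to\operatorname{int}\mathcal K$$

that is affine in $v$ and has trigonometric degree one in each $x_i$. One is built by repeated revolution. Start with $v$. At step $i$, translate the first coordinate $g$ to be positive and replace it by $(g\cos2\pi x_i,\,g\sin2\pi x_i)$. After $p$ steps, shrink and translate into $\mathcal K$.

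Let $X$ be uniform on $\mathbb T^p$. Independently, let $V\in[-1,1]^r$ have i.i.d. coordinates, each the cosine of a uniform angle.

**Proposition 3.2 (A hidden tube).** *Suppose $m\ge m_*$. There are $\varepsilon\in[\Lambda^{-C}D^{-\beta},1]$ and a random context in $\Theta$, always with uniform prior, such that the joint law of the prompt and $\mu_0$ is within total variation $C\delta$ of a product law under which $\mu_0$ is distributed as $\Phi(X,\varepsilon V)$.* (Proof: Appendix B.)

## 4 Interpolation without Labels

On the manifold itself, $r$ coordinates are locally a noiseless smooth function of the other $p$. We cannot run this regression because the tasks are hidden. However, with a polynomial window its normal equations are moments of $\pi$, and these can be estimated without bias.

Let $1/h$ be an odd integer and let $z\in\mathcal K$. Define the polynomials

$$S(t)=\frac{h\sin(h^{-1}\arcsin t)}{t},\qquad \phi_z(\mu)=\prod_{i\le k}S(\mu_i-z_i)^{2(s+k+1)}.$$

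For a polynomial $g$, let $\hat g$ be the following unbiased estimate of $g(\mu)$ from one example.

- In (S1) and (S3), for $\deg g\le\ell$, replace each monomial by the average of the corresponding products over distinct observations.
- In (S2), set $\hat g=\mathbb E_Z\,g(\bar T_\ell+iZ)$ with $Z\sim\mathcal N(0,\Sigma/\ell)$.

Let $\widehat{\mathbb E}g$ be the average of $\hat g$ over the prompt. If $n=\infty$, simulate a finite prompt with the same value of $D$.

For a set $I$ of $p$ coordinates, let $\xi_I$ be the vector of monomials of degree at most $s$ in $(\mu-z)_I/h$. Put

$$\hat H_I=h^{-p}\,\widehat{\mathbb E}[\phi_z\xi_I\xi_I^\top],\qquad \hat\Gamma_I=\hat H_I^{-1}h^{-p}\,\widehat{\mathbb E}[\phi_z\xi_I(\mu-z)_{I^c}^\top].$$

*Accept* $z$ if $\lambda_{\min}(\hat H_I)\ge2c_0$ for some $I$. Select the first such $I$ and set $\hat f(\mu_I)=z_{I^c}+\hat\Gamma_I^\top\xi_I$.

**Proposition 4.1 (Local fit).** *There are constants $c_0,h_0,C_0$ such that the following hold whenever $\max\{1/m,\Lambda^{C_0}/D\}\le h\le h_0$.*

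*(i) Fix $\mu_0\in\mathcal M$ and $z\in\mathcal K$ with $|z-\mu_0|\le h/2$. With probability at least $1-\delta/2$, the point $z$ is accepted and $\|\hat\Gamma_I-\Gamma_I\|\le Ch^\beta$. Here $f=z_{I^c}+\Gamma_I^\top\xi_I$ is a polynomial in $\mu_I$ with bounded coefficients, $\|\Gamma_I\|\le Ch$, and*

$$|\mu_{I^c}-f(\mu_I)|\le C|\mu-\mu_0|^\beta\qquad(\mu\in\mathcal M). \tag{2}$$

*(ii) The expected number of accepted points in a fixed $h/2$-separated subset of $\mathcal K$ is at most $Ch^{-p}$.* (Proof: Appendix C.)

## 5 Key Placement, Regret, and the Learning Curve

The following three theorems are proved in Appendix D.

**Theorem 5.1 (Search cost with hidden latents).** *For every $0<\delta\le1/2$:*

*(a) some key rule with at most $\Lambda^CN_*$ keys hits with probability at least $1-\delta$ in every context;*

*(b) every key rule with at most $\Lambda^{-C}N_*$ keys hits with probability at most $\delta$ in some context with uniform prior.*

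**Theorem 5.2 (Clarke–Barron law with hidden latents).** *Uniformly in $n,\ell,m$,*

$$\mathrm{Reg}=\frac p2\log m+\frac{k-p}2\log\Big(1+\frac m{m_*}\Big)+O(\log\log m).$$

**Theorem 5.3 (The learning curve jumps).** *Let $m\to\infty$, with $n$ and $\ell$ depending arbitrarily on $m$. Then*

$$m\cdot\mathrm{Risk}\longrightarrow\begin{cases}p&\text{if } m\le m_*/\log^Cm,\\ k&\text{if } m\ge m_*\log^Cm.\end{cases}$$

The estimator $\bar T_m$ has risk exactly $k/m$. Past the horizon it is therefore asymptotically minimax, although it ignores the prompt.

### 5.1 The price of hiding the latents

Up to polylogarithmic factors, the known-manifold cost $m^{p/2}$ is attainable exactly when

$$n\gtrsim m^{p/(2\beta)},\qquad n\ell\gtrsim m^{1+p/(2\beta)},\qquad b+\sqrt{b\ell}\gtrsim m^{1/(2\beta)}.$$

The middle condition is the labelled interpolation rate of [1], counted in observations. For $m^{1/\beta}\le\ell\le m$ the same number of observations suffices without labels. If $\ell$ is polynomially smaller than $m^{1/\beta}$, no prompt of polynomial size suffices.

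For single-observation examples, the format of [1], the Gaussian system needs $\log n$ of order $m^{1/(2\beta)}$ up to logarithms. For tokens no value of $n$ suffices.

## 6 Discussion

Smoothness of the task family permits length generalization by a power: examples of length $\ell$ can support oracle-level inference up to length about $\ell^\beta$ with polynomially many examples. For tokens, unlimited data squares this horizon and goes no further.

Several questions remain. We have not optimized the logarithmic factors or the dependence on $k$. Our lower bounds are proved for a toral latent space. For families outside (S1) and (S2), the range $\log n>\ell$ is not settled. The cloaked contexts are worst cases, and analytic or typical contexts may be easier. Finally, we make no claim that trained transformers attain the upper bounds.

## A Two Growth Lemmas

We use two classical inequalities [4]. If a complex polynomial $P$ of degree at most $d$ satisfies $|P|\le1$ on $[-1,1]$, then $|P'|\le d^2$ there (Markov), and $|P(z)|\le|z+\sqrt{z^2-1}|^d$ for the branch of modulus at least one (Bernstein). In particular, $|P|\le e$ for $|z|\le1/d$, and $|P|\le C$ within distance $O(d^{-2})$ of the interval.

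**Lemma A.1 (Across heights).** *Let $0<\alpha<1$, $d\ge3$ and $0<\tau\le1$. There is a set $\mathcal A\subset[-1,1]$ with $|\mathcal A|\le C_\alpha\log^2(d/\tau)$ and the following property. Let $\lambda\ge d$, and let $P$ be a complex polynomial of degree at most $d$ with $|P|\le e^{\lambda|a|^\alpha}$ on $[a-\tau,a+\tau]$ for every $a\in\mathcal A$. Then*

$$|P(z)|\le \exp(1+C_\alpha\lambda|z|^\alpha)\qquad(z\in\mathbb C).$$

*Proof.* Constants here depend only on $\alpha$. Let $\kappa=\tau/(2d)$, $M=\lceil C\log(1/\kappa)\rceil$ and $t_j=e^{-j/M}$. Define

$$\mathcal A=\{0\}\cup\{\pm t_j:j\ge0,\ t_j>\kappa\},\qquad U(z)=\frac1M\sum_{j\ge0}t_j^\alpha\log\max\{|1-z^2/t_j^2|,\kappa\}.$$

The function $U$ is continuous. It is harmonic off the compact set

$$E=\{0\}\cup\bigcup_{j\ge0}\{z:|1-z^2/t_j^2|\le\kappa\}.$$

We claim that $U(z)\ge c|z|^\alpha$ for $|z|\le\sqrt2$. Since $U(z)\ge U(|z|)$, take $z=t\in(0,\sqrt2]$. Adding the terms with $j<0$ only decreases the sum. The resulting sum over $\mathbb Z$ is $t^\alpha$ times a Riemann sum of mesh $1/M$ for

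$$q(u)=e^{\alpha u}\log\max\{|1-e^{-2u}|,\kappa\}.$$

This function has total variation at most $C\log(1/\kappa)$. Expanding the logarithm on each half-line gives

$$\int_{\mathbb R} q\ \ge\ \int_{\mathbb R}e^{\alpha u}\log|1-e^{-2u}|\,du=\frac2{\alpha^2}-\sum_{j\ge1}\frac4{4j^2-\alpha^2}=\frac\pi\alpha\cot\frac{\pi\alpha}2>0.$$

The Riemann sum differs from the integral by at most the total variation divided by $M$, which proves the claim. The same comparison for $e^{\alpha u}\log(1+e^{-2u})$ gives $U(z)\le C|z|^\alpha$ everywhere. Also $U(z)\ge\log(|z|^2-1)$ for $|z|\ge2$.

Every nonzero point of $E$ is within $\kappa t_j$ of some $\pm t_j$. So every $z\in E$ is within $\tau/d$ of some $a\in\mathcal A$ with $|a|\le2|z|$, and $|z|\le\sqrt2$. Bernstein's inequality and the claim give $\log|P|\le1+C\lambda U$ on $E$, where we take $C\ge1$.

The difference $\log|P|-1-C\lambda U$ is subharmonic off $E$ and tends to $-\infty$ at infinity. By the maximum principle it is nonpositive everywhere. □

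**Lemma A.2 (Along the circle).** *Let $E\subset\mathbb T$ be a nonempty finite union of closed arcs of positive length, and let $0<\tau_1\le h\le1$ with $\tau_1\le1/2$. There is a function $W\ge0$ with $\int_{\mathbb T}W\le Ch\log(1/\tau_1)$ such that the following holds. If $E\cap[x-h,x+h]$ contains an arc of length $\tau_1$, then every trigonometric polynomial $P$ of degree at most $d$ satisfies*

$$|P(z)|\le e^{dW(x)}\max_E|P|\qquad(z\in\mathbb C,\ |z-x|\le3h).$$

*Proof.* View $E$ as a subset of the unit circle, with equilibrium measure $\nu$, and put

$$g(z)=\int\log|2\sin\pi(z-t)|\,d\nu(t)-\log\operatorname{cap}E.$$

Then $g=0$ on $E$. The Bernstein–Walsh lemma [16] bounds a polynomial of degree $2d$ by its maximum on $E$ times the exponential of $2d$ times the Green function. Applied to $e^{2\pi idz}P(z)$ as a polynomial in $e^{2\pi iz}$, it gives $|P(z)|\le e^{2dg(z)}\max_E|P|$.

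The kernel $k_y(x)=\log|2\sin\pi(x+iy)|$ increases with $|y|$. It has integral $\pi|y|$ and total variation $2\log\coth\pi|y|$ on $\mathbb T$.

Let $\kappa=\tau_1^2$. The function $g(\cdot+i\kappa)-g$ is nonnegative with integral $\pi\kappa$. Hence the arc in the hypothesis contains a point $x'$ with $g(x'+i\kappa)\le\pi\tau_1$. Therefore $g(z)\le\pi\tau_1+(\Delta*\nu)(x)$, where

$$\Delta(x)=\sup_{|t|\le3h}k_{3h}(x+t)-\inf_{|t|\le3h}k_\kappa(x+t)\ge0.$$

Finally, $\int\Delta\le3\pi h+6h(\operatorname{Var}k_{3h}+\operatorname{Var}k_\kappa)\le Ch\log(1/\tau_1)$, where $\operatorname{Var}$ denotes total variation. Take $W=2(\pi\tau_1+\Delta*\nu)$. □

## B Proofs for Section 3

### Proof of Theorem 3.1

*Step 1 (heights).* Put $\alpha=1/\beta$, $Y=(2d^2+1)^r$ and $\tau=(dY)^{-\beta}$. Let $\mathcal Y$ be the equispaced product grid of $Y$ points in $[-\tau,\tau]^r$. By Markov's inequality, a polynomial of degree at most $d$ in each variable is bounded on this cube by $2^r$ times its maximum on $\mathcal Y$.

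Take $\mathcal A$ from Lemma A.1 and let $K=|\mathcal A|^r\le\Lambda_d^C$. Choose a power of two $\gamma\in(\delta/(12K),\delta/(6K)]$. For $a\in\mathcal A^r$, let $h_a$ be the least power of two that is at least $\max\{|a|_\infty^\alpha,1/d\}$.

*Step 2 (posts).* Process the points $a$ in order of decreasing $h_a$. In each dyadic arc of length $h_a$ not yet covered by posts, choose an uncovered dyadic arc of length $\gamma h_a$ as a *post of type $a$*. This is possible because earlier posts are dyadic and at least as long. The posts have disjoint interiors and total length at most $K\gamma$. If $x$ lies in no post, then $[x-h_a,x+h_a]$ contains a post of type $a$, for every $a$.

Fix a smooth bump $0\le\psi\le1$ supported in $(0,1)$ and equal to one on its middle third. Write $\psi_I$ for its rescaling to an arc $I$. Split the middle third of each post $I$ into $Y$ equal slots $I_y$, $y\in\mathcal Y$, in a fixed order. On a post of type $a$ set

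$$F^{\rm post}=a\psi_I+\sum_{y\in\mathcal Y}y\,\psi_{I_y},$$

and set $F^{\rm post}=0$ elsewhere. The choices of $h_a$ and $\tau$ give $\|F^{\rm post}\|_{C^\beta}\le C\gamma^{-\beta}$.

Call the middle third of $I_y$ a *terrace*. On it $F^{\rm post}=a+y$. Let $E_{a,y}$ be the union of the closed middle thirds of these terraces over all posts of type $a$. Its arcs have length between $\tau_1=\gamma/(27dY)$ and $1/d$. It is a translate of $E_{a,0}$ by at most $h_a$. Define a norm on $\mathcal P_d$ by

$$\|P\|_*=\max_{a,y}\ \max_{x\in E_{a,y}}|P(x,a+y)|.$$

*Step 3 (the posts control a tube).* Let $W_a$ be given by Lemma A.2 for $E_{a,0}$, $\tau_1$ and $h_a$. Put $w=\gamma/d$ and $\lambda_0=CK\delta^{-1}\log(1/\tau_1)\le\Lambda_d^C$. Let $G$ be the set of points at distance more than $w$ from every post at which $W_a\le\lambda_0h_a$ for all $a$.

Posts have length at least $w$, so the first condition removes measure at most $3K\gamma\le\delta/2$. The bound on $\int W_a$ shows that the second removes at most $\delta/2$.

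Let $x\in G$ and $|z-x|\le2/d$. Applying Lemma A.2 to the appropriate translate of $P(\cdot,a+y)$ gives

$$|P(z,a+y)|\le e^{d\lambda_0h_a}\|P\|_*\le\exp\Big(2\lambda_0+2d\lambda_0\sum_j|a_j|^\alpha\Big)\|P\|_*.$$

By Step 1 this extends from $a+\mathcal Y$ to $a+[-\tau,\tau]^r$, at the cost of a factor $2^r$. Now apply Lemma A.1 with $\lambda=2d\lambda_0$, one coordinate at a time. For complex $v$ with $|v|_\infty\le d^{-\beta}$ we have $d|v_j|^\alpha\le1$, so

$$|P(z,v)|\le \mathsf M:=e^{C\lambda_0}\|P\|_*. \tag{3}$$

*Step 4 (waves).* Let $B\ge r+s+1$ be an integer, chosen below. We use the cutoff construction of Ehrenpreis [13]. Convolve the indicator of the $w/2$-neighbourhood of $G$ with $B+1$ centred uniform densities, each on an interval of length $w/(2B+2)$. The result $\chi$ equals one on $G$, is supported within $3w/4$ of $G$, and satisfies $|\chi^{(j)}|\le(8B/w)^j$ for $j\le B$. Its support avoids the posts.

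Set $J=\lceil9B^2/w\rceil$, $J_j=JB^{j-1}$, $\varepsilon_0=J_r^{-\beta}$, and

$$F_\varphi=F^{\rm post}+\varepsilon_0\,\chi(x)\big(\cos2\pi(J_jx+\varphi_j)\big)_{j\le r}.$$

The second term has $C^\beta$ norm at most $C$. Also $r\varepsilon_0d^\beta\le1/2$. We estimate

$$\mathcal L_\varphi(P)=\int\{P(x,F_\varphi(x))-P(x,F_0(x))\}\,dx,$$

whose integrand vanishes off $\operatorname{supp}\chi$. Write $P=\sum_\nu c_\nu(x)v^\nu$. By (3) and Cauchy's estimates, on $\operatorname{supp}\chi$,

$$|c_\nu^{(j)}|\le\mathsf M\,d^{\beta|\nu|}(Bd)^j\qquad(j\le B).$$

The term $\nu=0$ cancels. The terms with $|\nu|\ge B$ contribute at most $2\mathsf M\sum_{j\ge B}(r\varepsilon_0d^\beta)^j\le4\mathsf M2^{-B}$.

For $1\le|\nu|<B$, expand the product of cosines as a convex combination of the exponentials $\exp\{2\pi i\sum_j\iota_j(J_jx+\varphi_j)\}$, with integers $|\iota_j|<B$. The term $\iota=0$ does not depend on $\varphi$ and cancels. For $\iota\ne0$, the integer $\sum_j\iota_jB^{j-1}$ is nonzero, because its first nonzero coefficient is not divisible by $B$. So every remaining frequency has modulus at least $J$.

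By Leibniz's rule,

$$\big|(c_\nu\chi^{|\nu|})^{(B)}\big|\le\mathsf M\,d^{\beta|\nu|}(9B^2/w)^B.$$

Integrating by parts $B$ times and summing over $\nu$ yields

$$|\mathcal L_\varphi(P)|\le C2^{-B}e^{C\lambda_0}\|P\|_*. \tag{4}$$

*Step 5 (exact cancellation).* Let $\varsigma=c\tau_1/d^2$. If $x\in E_{a,y}$ and $|t|\le\varsigma$, then $x+t$ lies on the same terrace and

$$|P(x+t,a+y)-P(x,a+y)|\le\tfrac12\|P\|_*. \tag{5}$$

To see this, let $x_c$ be the midpoint of the arc of $E_{a,y}$ containing $x$. The substitution $u=\tan\pi(x-x_c)$ makes $(1+u^2)^dP$ a polynomial of degree at most $2d$. The factors $(1+u^2)^{\pm d}$ are bounded near the arc, since its length is at most $1/d$. Bernstein's inequality then bounds $P$ by $C\|P\|_*$ on the complex $\tau_1/d^2$-neighbourhood of the arc, and Cauchy's estimate gives (5).

Let $\mathcal L$ be a functional of norm $\zeta$ on $(\mathcal P_d,\|\cdot\|_*)$. By Hahn–Banach, $\mathcal L(P)$ is the integral of $P(x,F^{\rm post}(x))$ against a signed measure on $\bigcup E_{a,y}$ of total variation $\zeta$. Mollify this measure at scale $\varsigma$. The result is supported on the terraces and has $C^{s+1}$ norm at most $C\zeta\varsigma^{-s-2}$. By (5) it represents $\mathcal L$ up to a functional of norm at most $\zeta/2$.

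Repeating this with the remainder and summing gives a function $\omega$, supported on the terraces, such that

$$\mathcal L(P)=\int P(x,F^{\rm post}(x))\,\omega(x)\,dx,\qquad\|\omega\|_{C^{s+1}}\le C\zeta\varsigma^{-s-2}.$$

Doing this for an Auerbach basis of the dual space makes $\omega$ linear in $\mathcal L$, at the cost of a factor $\dim\mathcal P_d\le d^C$.

Let $\omega_\varphi$ represent $\mathcal L_\varphi$ and put $\sigma_\varphi=1-\omega_\varphi$. Neither $\lambda_0$ nor $\varsigma$ depends on $B$. By (4), some $B\le\Lambda_d^C$ therefore gives $\|\omega_\varphi\|_{C^{s+1}}\le\delta$. Since $F_\varphi=F^{\rm post}$ on the terraces,

$$\int P(x,F_\varphi)\,\sigma_\varphi\,dx=\int P(x,F_0)\,dx\qquad(P\in\mathcal P_d).$$

Taking $P=1$ shows that $\sigma_\varphi$ is a probability density.

Finally, multiply every curve by $c\gamma^\beta$. This preserves (iii) and gives (i) and (ii), with $\varepsilon=c\gamma^\beta J_r^{-\beta}\ge\Lambda_d^{-C}d^{-\beta}$. □

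### Proof of Proposition 3.2

*Case 1: $D$ is one of the first two terms in (1).* Divide $\mathbb T^p$ into cubes $Q$ of side $w=1/\lceil D\delta^{-2}\rceil$. Choose bumps $0\le\psi_Q\le1$ supported in $Q$, equal to one on a fraction $1-\delta$ of $Q$, and of $C^\beta$ norm at most $\delta^{-C}w^{-\beta}$. Use the uniform prior and the context

$$x\mapsto\Phi\Big(x,\ \varepsilon\sum_QV_Q\psi_Q(x)\Big),\qquad\varepsilon=c\delta^Cw^\beta,$$

where the $V_Q$ are independent copies of $V$.

Even if latents are revealed, changing one $V_Q$ changes the prompt law by squared Hellinger distance at most

$$Cnw^p\min\{1,\ell w^{2\beta}\}\le C(wD)^p\le C\delta^2.$$

So the coefficient of the query's cube can be replaced, in the query, by an independent copy at total-variation cost $C\delta$. The query latent is independent of the prompt, and it falls where $\psi_Q=1$ with probability at least $1-\delta$.

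*Case 2: $D=b+\sqrt{b\ell}$.* Here $D\le m$ and $\ell\le m^2$. Apply Theorem 3.1 with a degree $d$ chosen below. Take $\varphi$ uniform, and use the map $x\mapsto\Phi(x,F_\varphi(x_1))$ with prior density $\sigma_\varphi(x_1)$. Reparametrizing $x_1$ by its distribution function gives the same task law with a uniform prior. By Theorem 3.1(i), the reparametrized context lies in $\Theta$.

For an event $\mathcal E$ concerning one example, put

$$\mathsf P(x_1,v)=\int P_{\Phi(x,v)}^{\otimes\ell}(\mathcal E)\,dx_2\cdots dx_p.$$

In (S1) with $\log n\ge\ell$, take $d=3\ell$. Then $\mathsf P\in\mathcal P_d$, so the law of an example does not depend on $\varphi$.

Otherwise $b=\log n$. Substitute $v_j=\cos2\pi\vartheta_j$. The natural parameter is analytic in $(x_1,\vartheta)$, and its imaginary part is at most $C\rho$ on a complex strip of width $\rho\le\rho_0$. On this strip

$$|\mathsf P|\le\sup\exp\{\ell[A(\operatorname{Re}\eta)-\operatorname{Re}A(\eta)]\}\le e^{C\ell\rho^2}.$$

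Truncating the Fourier series at degree $d$ in each variable gives an element of $\mathcal P_d$, with uniform error at most $C\rho^{-r-1}e^{C\ell\rho^2-\pi\rho d}$. Choose

$$b'=\log(n\ell/\delta),\qquad\rho=\rho_0\min\{1,\sqrt{b'/\ell}\},\qquad d=\big\lceil C(b'+\sqrt{b'\ell})\big\rceil\le C'\Lambda D.$$

The error is then at most $\delta/n$. By Theorem 3.1(iii), every prompt law is within total variation $2\delta$ of the one for $\varphi=0$.

In both subcases, the prompt, the query latent $x$ and the phase $\varphi$ are within total variation $C\delta$ of being independent, with $x$ and $\varphi$ uniform. Under that product law, $(\cos2\pi(J_jx_1+\varphi_j))_j$ is a copy of $V$ independent of $x$. Theorem 3.1(ii) concludes the proof. □

## C Proof of Proposition 4.1

Put $\varrho=\varrho_z(\mu)=1+|\mu-z|/h$ and $\Psi=h^{-1}\log(1+1/(h\ell))$. Balls of radius $t$ have $\pi$-mass at most $Ct^p$. Hence

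$$\int\varrho_z^{-k-1}\,d\pi\le Ch^p,\qquad\sum_z\varrho_z(\mu)^{-k-1}\le C, \tag{6}$$

where the sum is over any $h/2$-separated set.

*Step 1 (the window).* For $|t|\le h$ we have $S(t)\ge\sin1$. Thus $\phi_z\ge0$ on $\mathbb R^k$, and $\phi_z\ge c$ when $|\mu-z|\le h$.

Up to sign, $\sin(h^{-1}\arcsin t)$ is the Chebyshev polynomial of degree $1/h$. For real $|t|\le1/2$ and complex $\zeta$, its modulus at $t+\zeta$ is at most $e^{C|\zeta|/h}$, by Bernstein's inequality. Divide by $(t+\zeta)/h$, using the maximum principle when $|t+\zeta|\le h$. This gives

$$|S(t+\zeta)|\le Ce^{C|\zeta|/h}/(1+|t|/h).$$

Let $g$ be $\phi_z$ times a polynomial of degree at most $2s$ in $(\mu-z)/h$ with bounded coefficients. Then $\deg g\le C/h$ and

$$|g(\mu+\zeta)|\le C\varrho^{-2k-2}e^{C|\zeta|/h}\qquad(\mu\in\mathcal K,\ \zeta\in\mathbb C^k). \tag{7}$$

In (S1) and (S3) we have $D\le2\ell$, so $\deg g\le\ell$ when $C_0$ is large.

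*Step 2 (variance).* Let $g_j$ be the symmetric tensor giving the degree-$j$ Taylor term of $g$ at $\mu$. Cauchy's estimate at radius $jh$, with (7), gives $\|g_j\|\le C\varrho^{-2k-2}(C/(jh))^j$ for $j\ge1$.

The U-statistic is the unique symmetric multi-affine function with diagonal $g$. Therefore

$$\hat g=\sum_j\binom\ell j^{-1}\sum_{i_1<\dots<i_j}g_j[T_{i_1}-\mu,\dots,T_{i_j}-\mu].$$

The summands are orthogonal, so level $j$ has second moment at most $(Cj/\ell)^j\|g_j\|^2$. In (S2), the orthogonal Hermite expansion gives $j!\,(C/\ell)^j\|g_j\|^2$, which obeys the same bound. Consequently

$$\mathbb E_\mu\hat g^2\le g(\mu)^2+C\varrho^{-k-1}\sum_{1\le j\le C/h}\Big(\frac C{j\ell h^2}\Big)^j\le g(\mu)^2+\frac{Ce^{C\Psi}}{\ell h^2}\,\varrho^{-k-1}. \tag{8}$$

For the last step, if $h\ell\ge1$ use $\sum_{j\ge1}x^j/j!\le xe^x$. If $h\ell<1$, bound the sum by $(h\ell)^{-C/h}e^{C/h}\le e^{C'\Psi}$. We will also use $1/(\ell h^2)\le Ce^{C\Psi}$.

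*Step 3 (sample size).* Define

$$\mathcal V=n^{-1}h^{-p}(1+h^{-2\beta}/\ell)\,e^{C\Psi}.$$

We claim that $\mathcal V\le c\delta$ for any prescribed $c$, once $C_0$ is large. The hypothesis on $h$ gives $\Psi\le4\Lambda^{1-C_0}\log n$. Indeed, use $\Psi\le1/(\ell h^2)$ if $b\le\ell$, and $\Psi\le h^{-1}\log(1+m)$ otherwise.

If $\log n\le\Lambda^{C_0-1}$, then $\Psi\le4$, and the first two terms in (1) give $\mathcal V\le C\Lambda^{-C_0}$. Otherwise $e^{C\Psi}\le\sqrt n$ gives $\mathcal V\le2m^{p+2\beta}\exp(-\Lambda^{C_0-1}/2)$. Both bounds prove the claim.

*Step 4 (geometry).* Write $\mu_0=\mu_\theta(x_0)$ and $H_I=\mathbb E\hat H_I$. Let $A_I$ be the Jacobian of $(\mu_\theta)_I$ at $x_0$, and put $\beta'=\min\{\beta,2\}-1>0$.

By Cauchy–Binet, some $A_I$ has a bounded inverse. For $x=x_0+hy$ with $|y|\le c$, we have $\phi_z(\mu_\theta(x))\ge c$ and

$$(\mu_\theta(x)-z)_I/h=(\mu_0-z)_I/h+A_Iy+O(h^{\beta'}).$$

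A nonzero polynomial cannot vanish on a ball. By compactness, this $I$ therefore satisfies $\lambda_{\min}(H_I)\ge3c_0$, for a constant $c_0>0$ and small $h_0$.

Conversely, suppose $\lambda_{\min}(H_I)\ge c_0$, and let $a$ be a unit vector. The affine function $a^\top(\mu-\mu_0)_I/h$ has coefficient norm at least one in the basis $\xi_I$. On $\mathcal M$ its modulus is at most $C(|A_I^\top a|+h^{\beta'})\varrho^2$. Integrating its square against $h^{-p}\phi_z\,d\pi$ gives $c_0\le C(|A_I^\top a|+h^{\beta'})^2$. So $A_I$ has a bounded inverse when $h_0$ is small.

For such an $I$, let $\mathcal T$ be the degree-$s$ Taylor polynomial of $\mu_\theta$ at $x_0$. Let $f$ be the degree-$s$ Taylor polynomial of $\mathcal T_{I^c}\circ\mathcal T_I^{-1}$ at $(\mu_0)_I$. Its coefficients are bounded, and $f\circ\mathcal T_I-\mathcal T_{I^c}=O(|x-x_0|^{s+1})$. The lower Lipschitz bound on $\mu_\theta$ now gives (2). Since the graph of $f$ passes through $\mu_0$, we also have $\|\Gamma_I\|\le Ch$.

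*Step 5 (the fit).* By (6) and (8), $\mathbb E\|\hat H_I-H_I\|^2\le C\mathcal V$. Outside probability $C\mathcal V$, all these errors are at most $c_0$. Then $z$ is accepted, and the selected $I$ has $\lambda_{\min}(H_I)\ge c_0$.

For each $I$ with this property, put $e=\mu_{I^c}-f(\mu_I)$. By linearity,

$$\hat\Gamma_I-\Gamma_I=\hat H_I^{-1}\,h^{-p}\,\widehat{\mathbb E}[\phi_z\xi_Ie^\top].$$

On $\mathcal M$ we have $|e|\le Ch^\beta\varrho^\beta$. Moreover, $e/h$ has bounded coefficients as a polynomial in $(\mu-z)/h$. By (6) and (8), the matrix $h^{-p}\widehat{\mathbb E}[\phi_z\xi_Ie^\top]$ has mean $O(h^\beta)$ and total variance at most

$$\frac{C}{nh^p}\Big(h^{2\beta}+\frac{e^{C\Psi}}\ell\Big)\le C\mathcal Vh^{2\beta}.$$

Chebyshev's inequality and a union bound over $I$ prove (i).

*Step 6 (counting).* Acceptance implies $Z_z:=h^{-p}\widehat{\mathbb E}\phi_z\ge2c_0$, since $Z_z$ is a diagonal entry of every $\hat H_I$. By (6), $0\le\mathbb EZ_z\le C$ and $\sum_z\mathbb EZ_z\le Ch^{-p}$. By (6) and (8), the variances of the $Z_z$ sum to at most $C\mathcal Vh^{-p}$. Hence $\sum_z\mathbb EZ_z^2\le Ch^{-p}$, which proves (ii). □

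## D Proofs for Section 5

**Proof of Theorem 5.1(a).** Put $D'=\min\{D,m^{1/(2\beta)}\}$, so that $N_*\asymp m^{k/2}(D')^{-\beta r}$. Let $1/h$ be the largest odd integer not exceeding $D'\Lambda^{-C_0}$. If there is no positive one, or if $h>h_0$, then $D'\le\Lambda^C$ and an $m^{-1/2}$-net of $\mathcal K$ suffices.

Otherwise run the local fit at each point of a maximal $h/2$-separated subset of $\mathcal K$. If more than $Ch^{-p}/\delta$ points are accepted, output one arbitrary key. By Proposition 4.1(ii), this has probability at most $\delta/2$. If not, then for each accepted $z$ with $\|\hat\Gamma_I\|\le Ch$, output an $m^{-1/2}$-net of

$$\{\mu\in\mathcal K:\ |\mu-z|\le h,\ |\mu_{I^c}-\hat f(\mu_I)|\le Ch^\beta\}.$$

Each such $\hat f$ is $C$-Lipschitz on its patch, and $h^\beta\ge m^{-1/2}$. So the number of keys is at most

$$C\delta^{-1}h^{-p}(h\sqrt m)^p(h^\beta\sqrt m)^r\le\Lambda^CN_*.$$

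Some centre lies within $h/2$ of $\mu_0$. By Proposition 4.1(i), its set is retained and contains $\mu_0$ with probability at least $1-\delta/2$. □

**Proof of Theorem 5.1(b).** If $m<m_*$, use the context $\Phi(\cdot,0)$. Each key hits with probability at most $Cm^{-p/2}\le C'/N_*$.

Otherwise pass to the product law of Proposition 3.2. Discard the event that some $|V_j|>1-\delta^2$, which has probability at most $C\delta$. On the remainder each $V_j$ has density at most $1/\delta$. Since $\Phi$ is bi-Lipschitz, any given key then hits with probability at most

$$Cm^{-p/2}\min\{1,(\delta\varepsilon\sqrt m)^{-1}\}^r\le\Lambda^C/N_*.$$

A rule with $N$ keys therefore has average hit probability at most $C\delta+N\Lambda^C/N_*$, and some context does no better than the average. Replacing $\delta$ by a small multiple of itself finishes the proof. □

**Proof of Theorem 5.2.** Take $\delta=1/\log m$.

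For the upper bound, let $Q$ be a mixture of the laws $P_\mu^{\otimes m}$. Spread half the weight uniformly over the dictionary of Theorem 5.1(a), and half over an $m^{-1/2}$-net of $\mathcal K$. A component of weight $w$ within $m^{-1/2}$ of $\mu_0$ bounds the divergence by $\log(1/w)+C$. Thus

$$\mathrm{Reg}\le\log(\Lambda^CN_*)+\delta\log(Cm^{k/2})+C\le\log N_*+C\log\log m.$$

For the lower bound, fix $Q$ and tile $\mathbb R^k$ by cubes of side $m^{-1/2}$. Let $Y$ be the cube containing $\bar T_m$, and let $q$ be its law under $Q(\cdot\mid\text{prompt})$. Since $\mathbb E|\bar T_m-\mu_0|^2\le C/m$, the entropy of $Y$ given $\mu_0$ is bounded. By data processing, the regret of $Q$ is at least $\mathbb E\log(1/q(Y))-C$.

Let $N'=\Lambda^{-C_1}N_*$ with $C_1$ large. If $N'<1$ there is nothing to prove. At most $N'$ cubes have $q\ge1/N'$. Take as keys an $m^{-1/2}$-net of the part of $\mathcal K$ within $C(\delta m)^{-1/2}$ of these cubes. This uses at most $C\delta^{-k/2}N'$ keys.

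By Theorem 5.1(b) and Chebyshev's inequality, some context has $\mathbb P(q(Y)\ge1/N')\le2\delta$. In that context the regret is at least

$$(1-2\delta)\log N'-C\ge\log N_*-C\log\log m.\qquad\square$$

**Proof of Theorem 5.3.** Again take $\delta=1/\log m$.

*Past the horizon.* The sample mean gives the upper bound. In Proposition 3.2 we now have $\varepsilon\sqrt m\to\infty$. Fix $t\ge1$, tile $\mathbb R^k$ by cubes of side $t/\sqrt m$, and reveal the cube containing $\mu_0$. An estimate farther than $Ct/\sqrt m$ from this cube is improved by moving it to the centre. So we may assume that $m$ times the loss is at most $Ct^2$. We may then pass to the product law at cost $o(1)$.

The vector $(X,V)$ has a fixed density, which can be approximated in $L^1$ by continuous densities supported away from $|V_j|=1$. Each cube corresponds to a set of diameter $o(1)$ in these coordinates. Hence, up to $o(1)$ in total variation, $\mu_0$ is uniform on its cube given that cube and the prompt.

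For any $\kappa>0$, the uniform density on a cube dominates $1-\kappa$ times a smooth compactly supported density with Fisher information at most $C_\kappa m/t^2$. The multivariate van Trees inequality [11] bounds the Bayes error matrix below by the inverse of the sum of the average sample information and the prior information. It gives

$$\liminf\ m\,\mathrm{Risk}\ge\frac{(1-\kappa)\,k}{1+C_\kappa/t^2}.$$

Let $t\to\infty$ and then $\kappa\to0$.

*Before the horizon.* The same argument in the $p$-parameter model $\Phi(\cdot,0)$ gives the lower bound $p$.

For the upper bound, let $1/h$ be the largest odd integer not exceeding $(m\log m)^{1/(2\beta)}$. Then Proposition 4.1 applies, and $h^\beta=o(m^{-1/2})$ while $m^{-1/2}=o(h)$. Let $z$ be the projection of $\bar T_m$ onto $\mathcal K$. It is independent of the prompt and lies within $O_P(m^{-1/2})$ of $\mu_0$.

By Proposition 4.1(i), the tangent plane to the graph of $\hat f$ at $z_I$ passes within $o_P(m^{-1/2})$ of $\mu_0$. Its direction is within $o_P(1)$ of the tangent space of $\mathcal M$ at $\mu_0$. Let $\tilde\mu$ be the projection of $\bar T_m$ onto this plane in the metric $\Sigma(z)^{-1}$. With $Z=\sqrt m(\bar T_m-\mu_0)$, uniformly over $\Theta$,

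$$\sqrt m(\tilde\mu-\mu_0)=\Pi Z+o_P(1),$$

where $\Pi$ is the $\Sigma(\mu_0)^{-1}$-orthogonal projection onto the tangent space. Note that $\mathbb E|\Sigma(\mu_0)^{-1/2}\Pi Z|^2=p$.

Output $\tilde\mu$ if $z$ is accepted and $|\tilde\mu-\bar T_m|\le t/\sqrt m$. Otherwise output $\bar T_m$. The scaled loss is at most $C(|Z|^2+t^2)$, and $Z$ has bounded fourth moments. By uniform integrability,

$$\limsup\ m\,\mathrm{Risk}\le p+C/t^2.$$

Let $t\to\infty$. □
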